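# Nearly Minimax Estimation of the Eigenvalues of Sparse Laplacian Constrained Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many Gaussian observations are needed to estimate every nonzero eigenvalue of a Laplacian constrained precision matrix to a small relative error when the condition number may grow. For $p\times p$ Laplacians with at most $d$ nonzero entries per row, where $4\le d\le p^{1/5}$, the answer is $(pd)^{2/3}$ up to a factor $p^{o(1)}$. We prove that with $n$ observations, no estimator has worst-case relative error of smaller order than $\min\{1,(pd)^{1/3}/\sqrt n\}$. This holds already for the algebraic connectivity and for condition numbers polynomial in $n$ and $p$. We construct an estimator that attains this rate up to $p^{o(1)}$ once $n\ge (pd)^{2/3}p^{o(1)}$, for all eigenvalues simultaneously and for arbitrary edge weights. The estimator uses an exhaustive search. In contrast, estimating the Fiedler vector requires order $p$ observations, even for graphs of maximum degree three with a constant relative eigengap.

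## 1 Introduction

A main reason to learn a graph Laplacian from data is to obtain its spectrum. In graph signal processing, the eigenvalues are the frequencies of the graph (Shuman et al., 2013). The smallest nonzero eigenvalue, the algebraic connectivity, measures the narrowest bottleneck. Low frequencies are often far smaller than high ones, so each should be estimated relative to its own size.

Ying, Cardoso and Palomar (2021) studied minimax estimation of sparse Laplacian constrained precision matrices. They give the rate $d\log p/n$ for the squared Frobenius error divided by $p$, assuming that all nonzero eigenvalues lie in $[1/M,M]$ for a universal constant $M$. Pavez (2022) obtained the rate $\sqrt{\log p/n}$ under the symmetrized Stein loss with no eigenvalue assumption, following the work of Soloff et al. (2020) on M-matrices. Both losses are averages over about $p$ directions, and neither bound controls an individual eigenvalue when $n<p$. The operator norm rates of Cai et al. (2016) control individual eigenvalues, but yield small relative errors only for well-conditioned matrices. Misra et al. (2020) and Kelner et al. (2020) recover edge sets without condition number bounds, assuming a lower bound on the nonzero partial correlations.

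Without structural assumptions, the sample covariance matrix gives every eigenvalue with relative error of order $\sqrt{p/n}$. Order $p$ observations are then necessary, because a weak spike cannot be detected (Onatski et al., 2013; Cai et al., 2015). Kong and Valiant (2017) estimate a bounded spectrum from $o(p)$ observations in the Wasserstein distance, which is again an average. These results leave open whether, for sparse Laplacians with growing $M$, the cost of individual eigenvalues is logarithmic in $p$, linear in $p$, or in between. To our knowledge, neither a polynomial lower bound nor a sublinear upper bound was known for bounded degree.

**Our contributions:** We determine how far a logarithmic dependence on the dimension extends when $M$ grows and each eigenvalue matters. Throughout, $p$ exceeds a universal constant.

- For $4\le d\le p^{1/5}$ and $M\ge np^7$, we prove the minimax lower bound $c\min\{1,(pd)^{1/3}/\sqrt n\}$ for the relative error of the algebraic connectivity. Graphs of maximum degree three already require order $p^{2/3}$ observations.
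- For every $4\le d\le p$ and arbitrary weights, we estimate all eigenvalues with relative error $p^{o(1)}(pd)^{1/3}/\sqrt n$, whenever this quantity is at most one. The exponents in the lower bound are therefore optimal.
- For $d\ge4$ and $M\ge np^7$, we show that the Fiedler vector requires order $p$ observations, even with a constant relative eigengap.

Section 2 describes the model. Section 3 gives the upper and lower bounds for eigenvalues, Section 4 treats the Fiedler vector, and Section 5 concludes. The technical lemmas are proved in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $X^+$ is the pseudoinverse, and $\operatorname{sym}X=(X+X^\top)/2$. The number of positive eigenvalues of a symmetric $X$ is $\operatorname{pos}X$. Let

$$P=I-\frac{\mathbf 1\mathbf 1^\top}{p},\qquad \eta=\frac{(pd)^{1/3}}{\sqrt n},\qquad B=\exp\sqrt{\log p\,\log\log p}=p^{o(1)}.$$

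We write $a\lesssim b$ if $a\le Cb$, and $a\lessapprox b$ if $a\le B^Cb$, for a universal constant $C$. All $o(\cdot)$ terms refer to $p\to\infty$ and are uniform in the other parameters.

## 2 Laplacian Constrained Gaussian Graphical Models

Let $\Omega$ be the Laplacian of a connected graph on $[p]$ with nonnegative weights, so that $f^\top\Omega f=\sum_{i<j}w_{ij}(f_i-f_j)^2$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_p$. We observe $n$ independent samples from $N(0,\Sigma)$, where $\Sigma=\Omega^+$.

Following Ying et al. (2021), let $\mathcal F(d,M)$ consist of all such $\Omega$ with at most $d$ nonzero entries per row and $1/M\le\lambda_2\le\lambda_p\le M$. The diagonal is counted, so $d=4$ means maximum degree three. The class $\mathcal F(d,\infty)$ has no eigenvalue restriction. Our loss is

$$\ell(\hat\lambda,\Omega)=\max_{2\le k\le p}\big|\log(\hat\lambda_k/\lambda_k)\big|.$$

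We use the following bound of Davidson and Szarek (2001, Theorem II.13). If $\Xi$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then with probability at least $1-2e^{-t^2/2}$ its singular values lie in

$$[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t].\tag{1}$$

By rotation invariance, for fixed $X_1,X_2$ and a standard Gaussian $\Xi$ of any shape, with the same probability,

$$\|X_1\Xi X_2\|\le\|X_1\|\|X_2\|\big(\sqrt{\operatorname{rank}X_1}+\sqrt{\operatorname{rank}X_2}+t\big).\tag{2}$$

## 3 Rate Optimality under Relative Eigenvalue Loss

Section 3.1 constructs the estimator and bounds its error. Section 3.2 proves a lower bound that matches it up to $B^C$ when $d\le p^{1/5}$.

### 3.1 Multiscale Estimator and Minimax Upper Bound

We assume $B^C\eta\le1$ for a sufficiently large universal $C$. The constants hidden in $\lessapprox$ do not depend on this $C$.

Let $s=(p/d^2)^{1/3}$. If $s<B$, then $p/n\le B\eta^2$, and we use the reciprocals of the nonzero sample covariance eigenvalues. By (1) with $t=\sqrt p$, their loss is $\lessapprox\eta$ with probability at least $1-1/p$.

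Otherwise, choose the integer $J\ge1$ with $s/B<B^J\le s$. Then

$$dB^J/\sqrt n\le\eta,\qquad dB^{2J}\le n\eta^2,\qquad p/B^J\lessapprox n\eta^2.\tag{3}$$

We split the sample into batches $0,1,2$. At the cost of a constant factor, we take each batch to have size $n$.

#### 3.1.1 Pilot estimator

Let $S$ be the sample covariance matrix of batch 0, and let $\delta_k=C_0\sqrt{k\log p/n}$. Call $\Omega'\in\mathcal F(d,\infty)$ *compatible* if

$$|a^\top(S-\Omega'^+)a|<\delta_k\,a^\top\Omega'^+a$$

for every $k$ with $\delta_k\le1/10$ and every nonzero $a\perp\mathbf 1$ with at most $k$ nonzero entries. For large $C_0$, (1) and a union bound over supports show that $\Omega$ is compatible with probability at least $1-p^{-2}$. We work on this event.

Compatibility is an open condition. We may therefore define the pilot $\Omega_0$ as the first compatible matrix in a fixed enumeration of those with rational weights. Write

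$$\Sigma_0=\Omega_0^+,\qquad \Delta=\Omega-\Omega_0,\qquad \mathcal E(f)=f^\top\Omega_0f.$$

For $a$ and $k$ as above,

$$|a^\top(\Sigma-\Sigma_0)a|\le3\delta_k\,a^\top\Sigma_0a.\tag{4}$$

We now identify subspaces on which the pilot is accurate. Call a family of vectors *$(\sigma,\omega)$-local* if each has at most $\sigma$ nonzero entries and each node lies in at most $\omega$ of their supports.

**Lemma 1.** *Let $f=\sum_af_a$ and $g=\sum_bg_b$, where the two families are $(\sigma,\omega)$-local and $(\sigma',\omega)$-local. If $\delta_{2d\sigma}\le1/10$, then*

$$|f^\top\Delta g|\lesssim d\omega\sqrt{\frac{\sigma\sigma'\log p}{n}}\Big(\sum_a\mathcal E(f_a)\Big)^{1/2}\Big(\sum_b\mathcal E(g_b)\Big)^{1/2}.$$

Consider the random walk on the pilot graph, with transition probabilities proportional to the weights. Let $u_k^T(i)$ be the probability that the walk from $i$ visits $k$ strictly before $T$, counting time zero. Put $\Lambda=4\log(8p)$ and $\rho=2\Lambda B$.

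**Lemma 2.** *There are sets $[p]=T_0\supseteq T_1\supseteq\dots\supseteq T_{2J}\ni1$, depending only on $\Omega_0$ and $J$, such that for $j\ge1$,*

$$|T_j|\le\frac{4\Lambda^2p}{B^j},\qquad \max_i\sum_{k\in T_{j-1}}u_k^{T_j}(i)\le\rho,\qquad \max_k\sum_iu_k^{T_j}(i)\le B^j.$$

Let $U_j$ be the space of vectors vanishing on $T_j$. The next lemma is a stable decomposition in the sense of domain decomposition methods (Toselli and Widlund, 2005), here for an arbitrary weighted graph.

**Lemma 3.** *Every $f\in U_j$ can be written as $f=\sum_{l=1}^j\sum_af_{l,a}$, where $(f_{l,a})_a$ is $(2B^l,2\rho)$-local and $\sum_a\mathcal E(f_{l,a})\lessapprox B^{j-l}\mathcal E(f)$.*

Apply Lemma 1 to each pair of levels. Its hypothesis holds by (3), and the factors depending on the levels cancel. Thus, for $0\le i,j\le2J$,

$$|f^\top\Delta g|\lessapprox\eta\,B^{(i+j)/2-J}\sqrt{\mathcal E(f)\mathcal E(g)},\qquad f\in U_i,\ g\in U_j.\tag{5}$$

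The pilot is therefore accurate enough on the blocks with $i+j\le2J$. We estimate the remaining blocks by regression.

#### 3.1.2 Algorithm

**Coordinates.** Let the columns of $K$ be an $\mathcal E$-orthonormal basis of $U_J$. Let the columns of $F_0$ complete it to an $\mathcal E$-orthonormal basis of $\{f:f_1=0\}$. Each observation satisfies

$$x=P(F_0y+Kz),\qquad y=F_0^\top\Omega_0x,\qquad z=K^\top\Omega_0x,$$

where $y$ has dimension $q=|T_J|-1$.

Put $\mathcal Y_j=\{y:F_0y\in U_{J+j}\}$ for $0\le j<J$, and $\mathcal Y_J=\mathbb R^q$. Note that $\mathcal Y_0=\{0\}$. For $1\le j\le J$, let $Q_j$ be the orthogonal projection onto $\mathcal Y_j\cap\mathcal Y_{j-1}^\perp$, and let $\Pi_j$ be the orthogonal projection onto $\{z:Kz\in U_{J-j}\}^\perp$. Then $\sum_jQ_j=I$ and $\Pi_J=I$. Moreover,

$$q\lessapprox n\eta^2,\quad \operatorname{rank}Q_j\le|T_{J+j-1}|\lessapprox n\eta^2B^{-j},\quad \operatorname{rank}\Pi_j\le|T_{J-j}|\lessapprox n\eta^2B^{j}.\tag{6}$$

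**Truncated regressions.** For $r=1,2$, let $\hat A_r$ be the least squares coefficient matrix of $z$ on $y$ in batch $r$. Set

$$\bar K=PK,\qquad G=\bar K\bar K^\top,\qquad F_r=PF_0+\bar K\sum_{j=1}^J\Pi_j\hat A_rQ_j.$$

Multiplying independent estimates avoids a noise bias, as in the moment estimators of Kong and Valiant (2017). The truncation resembles the hyperbolic truncation of Robins et al. (2008).

**Counting eigenvalues.** Let $\varepsilon=B^{C_1}\eta$ for a large universal $C_1$. For $t>0$, obtain $G_t$ from $G$ by raising every eigenvalue in $((1-\varepsilon)t,(1+\varepsilon)t)$ to $(1+\varepsilon)t$. Put $R_t=(tI-G_t)^{-1}$ and

$$\widehat{\mathcal N}(t)=\operatorname{pos}(G_t-tI)+\operatorname{pos}\big(\operatorname{sym}(F_1^\top R_tF_2)-I\big).$$

This estimates $\mathcal N(t)=\operatorname{pos}(\Sigma-tI)$. On the grid $\mathcal T=\{e^{m\varepsilon}/\lambda_k(\Omega_0):2\le k\le p,\ m\in\mathbb Z,\ |m|\le p^3\}$, define

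$$1/\hat\lambda_k=\max\{t\in\mathcal T:\widehat{\mathcal N}(t)\ge k-1\}.$$

If any step is undefined, the output is arbitrary.

#### 3.1.3 Minimax Upper Bound

**Theorem 1.** *There are universal constants $C,p_0$ such that, if $p\ge p_0$, $4\le d\le p$ and $n\ge B^{2C}(pd)^{2/3}$, the estimator above, which uses $d$, satisfies*

$$\inf_{\Omega\in\mathcal F(d,\infty)}\mathbb P\Big\{\ell(\hat\lambda,\Omega)\le B^C\frac{(pd)^{1/3}}{\sqrt n}\Big\}\ge1-\frac1p.$$

**Remark 1.** Lemma 1 with $\sigma=\sigma'=\omega=1$ gives $\|\Delta\|\lesssim d\sqrt{\log p/n}\,\|\Omega_0\|$. Over $\mathcal F(d,M)$, the pilot eigenvalues therefore have loss $\lesssim M^2d\sqrt{\log p/n}$ whenever this quantity is small. The polynomial dependence on $p$ arises only when $M$ grows.

*Proof of Theorem 1.* The case $s<B$ was treated above. Otherwise, condition on batch 0.

**Step 1: Bounding the bias.** Completing the square in the density of $(y,z)$ gives $z=Ay+\xi$, where $\xi\sim N(0,\Theta^{-1})$ is independent of $y$ and

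$$\Theta=I+K^\top\Delta K,\qquad A=-\Theta^{-1}K^\top\Delta F_0.$$

With $L=[\,PF_0+\bar KA,\ \bar K\,]$, we have

$$\Sigma=L\operatorname{diag}(\operatorname{Cov}y,\ \Theta^{-1})L^\top.\tag{7}$$

By (5), $\|\Theta^{-1}-I\|\lessapprox\eta$. The columns of $\Omega_0F_0$ are orthogonal to $U_J$, so they are supported on $T_J$. Hence (4) gives $\|\operatorname{Cov}y-I\|\lessapprox\eta$.

For $1\le j<J$, three applications of (5) give

$$\|(I-\Pi_j)K^\top\Delta F_0Q_j\|\lessapprox\eta,\quad \|(I-\Pi_j)(\Theta-I)\|\lessapprox\eta B^{-j/2},\quad \|AQ_j\|\lessapprox\eta B^{j/2}.$$

Since $A=-K^\top\Delta F_0-(\Theta-I)A$, we get $\|(I-\Pi_j)AQ_j\|\lessapprox\eta$. Thus $A_*=\sum_j\Pi_jAQ_j$ satisfies $\|A_*-A\|\lessapprox\eta$.

**Step 2: Bounding the noise.** Put $N_r=\hat A_r-A$, $Z_r=\sum_j\Pi_jN_rQ_j$ and $F=PF_0+\bar KA_*$. Then $F_r=F+\bar KZ_r$.

We have $N_r=\Theta^{-1/2}\Xi_r(\sum yy^\top)^{-1/2}$, where the sum is over batch $r$ and $\Xi_r$ is a standard Gaussian matrix independent of that sum. By (1), (2) and (6), for matrices $X_1,X_2$ independent of batch $r$, with probability at least $1-p^{-20}$,

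$$\|X_1N_rX_2\|\lessapprox\|X_1\|\|X_2\|\sqrt{(\operatorname{rank}X_1+\operatorname{rank}X_2)/n}.\tag{8}$$

Fix a matrix $\Phi$ and an orthogonal projection $\Pi$ of rank at most $q$. We claim that, with probability at least $1-p^{-10}$,

$$\|\Pi Z_1\|,\ \|\Pi Z_2\|\lessapprox\eta,\qquad \|Z_1^\top\Phi Z_2\|\lessapprox\eta^2\|\Phi\|.\tag{9}$$

The first bounds follow by applying (8) to each summand. For the last, consider a summand $Q_iN_1^\top X$ with $X=\Pi_i\Phi\Pi_jN_2Q_j$. Suppose $i\le j$, the other case being symmetric. By (6) and (8), $\|X\|\lessapprox\eta B^{i/2}\|\Phi\|$. The matrix $X$ is independent of batch 1 and has rank at most $\operatorname{rank}Q_j$. A second use of (8) gives $\|X^\top N_1Q_i\|\lessapprox\eta B^{-i/2}\|X\|$. Summing the $J^2$ terms proves (9).

Choose $C_1$ so that the conclusions of Step 1 and (9) hold with $\varepsilon$ in place of $\eta$ and with constant one. Then choose $C$ so that $\varepsilon\le B^C\eta/100\le1/100$.

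**Step 3: Comparing the counts.** Fix $t\in\mathcal T$ and let $\Phi=\bar K^\top R_t\bar K$. Its nonzero eigenvalues are those of $R_tG$, so $\|\Phi\|\le2/\varepsilon$. Let $\Pi$ project onto the column space of $\bar K^\top R_tF$. Neither matrix depends on batches 1 and 2. By a union bound, (9) holds for all $t\in\mathcal T$ with probability at least $1-p^{-2}$.

We absorb the terms linear in the noise into a perturbation of $F$. Put $Y=\Pi(Z_1+Z_2)/2$ and $F'=F+\bar KY$. Since $F^\top R_t\bar K=F^\top R_t\bar K\Pi$,

$$\operatorname{sym}(F_1^\top R_tF_2)-F'^\top R_tF'=\operatorname{sym}(Z_1^\top\Phi Z_2)-Y^\top\Phi Y.\tag{10}$$

The right side has norm at most $4\varepsilon$.

For $\gamma>0$, computing the inertia of $\begin{pmatrix}G_t-tI&F'\\F'^\top&-\gamma I\end{pmatrix}$ through its two Schur complements gives the Birman–Schwinger identity

$$\operatorname{pos}(G_t-tI)+\operatorname{pos}(F'^\top R_tF'-\gamma I)=\operatorname{pos}(G_t+\gamma^{-1}F'F'^\top-tI).$$

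By (10), $\widehat{\mathcal N}(t)$ lies between the values of this expression at $\gamma=1\pm4\varepsilon$.

Now $G\preceq G_t\preceq(1+3\varepsilon)G$, and

$$[\,F',\ \bar K\,]=L\begin{pmatrix}I&0\\A_*-A+Y&I\end{pmatrix},\qquad\|A_*-A+Y\|\le2\varepsilon.$$

With (7), this gives $e^{-10\varepsilon}\Sigma\preceq G_t+\gamma^{-1}F'F'^\top\preceq e^{10\varepsilon}\Sigma$ for both values of $\gamma$. Therefore

$$\mathcal N(e^{10\varepsilon}t)\le\widehat{\mathcal N}(t)\le\mathcal N(e^{-10\varepsilon}t).\tag{11}$$

**Step 4: Checking the grid.** We claim that $|\log(\lambda_k(\Omega_0)/\lambda_k)|\le p^2\varepsilon$. If $\delta_p\le1/10$, this follows from (4).

Otherwise $n\lesssim p\log p$, so $p^2\varepsilon\ge\log(2p)$. Apply (4) to the vectors $e_i-e_j$, sum against the edge weights of each graph, and use $\operatorname{tr}(\Omega\Sigma)=\operatorname{tr}(\Omega_0\Sigma_0)=p-1$. This gives $\operatorname{tr}(\Omega\Sigma_0)\le2p$ and $\operatorname{tr}(\Omega_0\Sigma)\le2p$. Hence $\Omega_0/(2p)\preceq\Omega\preceq2p\,\Omega_0$, which proves the claim.

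The grid therefore meets $[e^{-12\varepsilon}/\lambda_k,\ e^{-11\varepsilon}/\lambda_k]$ for each $k$. Since $\mathcal N(t)\ge k-1$ exactly when $t<1/\lambda_k$, (11) gives $\ell(\hat\lambda,\Omega)\le12\varepsilon$. ∎

### 3.2 Minimax Lower Bound

**Theorem 2.** *There are universal constants $c,p_0>0$ such that, for $p\ge p_0$, $n\ge1$, $4\le d\le p^{1/5}$ and $M\ge np^7$,*

$$\inf_{\hat\lambda_2}\ \sup_{\Omega\in\mathcal F(d,M)}\mathbb P\Big\{\Big|\log\frac{\hat\lambda_2}{\lambda_2}\Big|\ge c\min\Big(1,\frac{(pd)^{1/3}}{\sqrt n}\Big)\Big\}\ge\frac13.$$

**Remark 2.** Let $4\le d\le p^{1/5}$ and $M\ge p^8$. By Theorems 1 and 2, the sample size needed to reach a sufficiently small fixed relative error with probability $3/4$ is $(pd)^{2/3}p^{o(1)}$. This holds both for $\lambda_2$ alone and for the whole spectrum.

The construction uses *networks with masses*. These are connected weighted graphs whose nodes $v$ carry integer masses $m_v\ge1$ summing to $p$, with one node $g$ called the ground. The eigenvalues $\bar\lambda_j$ of a network are those of its Laplacian form relative to $\|f\|_m^2=\sum_vm_vf_v^2$. Its field is the Gaussian vector with this precision form and with $x_g=0$. The next lemma replaces nodes of large degree by paths.

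**Lemma 4.** *Let $D\ge2$. Suppose a network has total edge weight at most $2p$, has $\bar\lambda_2\ge1/2$, and each node $v$ has at most $(D-1)m_v+2$ neighbors. Then there is $\Omega\in\mathcal F(D+2,np^7)$ with the following properties.*

1. *$\|\Omega^+-\bar\Sigma\|\lesssim(np^3)^{-1/2}$. Here $\bar\Sigma$ has nonzero eigenvalues $1/\bar\lambda_j$, $j\ge2$, whose eigenvectors are those of the network with coordinate $v$ repeated $m_v$ times.*
2. *After a linear change of coordinates depending only on $n$ and the masses, $n$ samples from $N(0,\Omega^+)$ are within total variation $O(1/p)$ of $n$ samples of the field together with independent standard Gaussian variables.*

*Proof of Theorem 2.* We construct two priors, reduce the observations to a regression model, and bound the separation and the total variation distance.

**Step 1: Constructing the priors.** For a small universal $c_1>0$, set

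$$N=\lfloor p/8\rfloor,\quad D=\min\{d-2,\lfloor N^{1/5}/3\rfloor\},\quad k=\lceil(ND^4)^{1/3}\rceil,\quad w=c_1\min(1,\eta).$$

For large $p$ we have $D\ge2$, $D\gtrsim d$, and

$$D^2\le k,\qquad k^2\le ND/4,\qquad ND^2/k^2\gtrsim p^{1/5},\qquad ND^2/k\gtrsim(pd)^{2/3}.\tag{12}$$

There are $N$ *leaves* of mass one and $2k$ *hubs* $(a,\pm1)$, $a\in[k]$, of mass $h=\lfloor2N/k\rfloor$. The ground has the remaining mass, which is at least $3N$.

Independently, each leaf is *idle* with probability $1/2$. Otherwise it is *active*: it draws a uniform $D$-subset $S\subset[k]$ and selects the hubs $(a,t_a)$, $a\in S$. The two priors differ in the signs.

- Under the null, the $t_a$ are independent uniform signs.
- Under the alternative, one uniform $\sigma\in\{\pm1\}^k$ is drawn for the whole network. Each active leaf draws its own uniform sign $\tau$ and uses $t_a=\tau\sigma_a$.

Let $N_\alpha$ count the leaves selecting hub $\alpha$, and let $N_{\alpha\beta}$ count those selecting both $\alpha$ and $\beta$. Under the null, and under the alternative given $\sigma$, the mean of $N_\alpha$ is $\mu=ND/(4k)$. The mean of $N_{\alpha\beta}$ is either zero or between $\nu/16$ and $\nu/4$, where $\nu=ND^2/k^2$.

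Call a draw *regular* if all these counts are within a factor $1\pm p^{-1/20}$ of their means. By (12) and Chernoff's bound, this has probability $1-o(1)$. For a regular draw, add the following weights.

- *Star edges.* Join each $v\ne g$ to $g$ with weight $m_v$.
- *Weak edges.* Join each active leaf to each of its hubs with weight $w/D$. Add $w$ to the ground edge of each idle leaf.
- *Corrections.* Add $\frac{w(\mu-N_\alpha)}{D(1+w)}$ to the ground edge of hub $\alpha$. Join each pair of distinct hubs with weight $\frac{w^2(\nu-N_{\alpha\beta})}{D^2(1+w)}$.

The ground corrections change the star weights by factors $1+o(w)$. All resulting weights are nonnegative, and their total is at most $2p$. By (12), a hub has at most $2k+ND/(3k)\le(D-1)h$ neighbors. A leaf has at most $D+1$, and the ground has $N+2k\le3N$. The degree condition of Lemma 4 therefore holds.

**Step 2: Reducing to a regression model.** With $x_g=0$, an active leaf of value $x$ contributes the energy

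$$(1+w)\Big(x-\frac{w\sum_\alpha x_\alpha}{D(1+w)}\Big)^2+\frac{w\sum_\alpha x_\alpha^2}{D(1+w)}+\frac{w^2\sum_{\alpha<\beta}(x_\alpha-x_\beta)^2}{D^2(1+w)},$$

where the sums run over its hubs. When the leaves are integrated out, the corrections cancel all dependence on the counts. The hubs thus have the same Gaussian law for every regular draw, with precision matrix at least $hI$.

Let $X$ be the $n\times2k$ matrix of hub observations and put $V=wX/(D\sqrt{1+w})$. Given $X$ and the draw, the leaves are independent. The $n$ observations of a leaf, multiplied by $\sqrt{1+w}$, have law $N(V\zeta,I_n)$, where $\zeta$ is the indicator vector of its hubs. For an idle leaf, $\zeta=0$.

This description also makes sense for irregular draws. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the resulting mixtures under the unconditioned priors. By (1) and (12), with probability $1-o(1)$,

$$\|V\|^2\lesssim\frac{w^2(n+k)}{D^2h}\lesssim c_1^2.$$

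We choose $c_1$ so that $\|V\|\le1/10$ on this event.

**Step 3: Bounding the separation and the total variation distance.** The following two lemmas supply these bounds.

**Lemma 5.** *There is a universal $c_0\in(0,1)$ such that, for small $c_1$ and large $p$, regular null draws have $\bar\lambda_2\ge1+3c_0w$, and regular alternative draws have $1/2\le\bar\lambda_2\le1+c_0w$.*

**Lemma 6.** *Given any $X$ with $\|V\|\le1/10$, the laws of the leaves under $\mathbb Q_0$ and $\mathbb Q_1$ are within total variation $1/100$.*

Condition both priors on regularity and apply Lemma 4. This gives two priors on $\mathcal F(d,M)$ whose observation laws are within total variation $1/100+o(1)\le1/3$. Since $(np^3)^{-1/2}=o(w)$, the values of $\log\lambda_2$ on their supports are separated by at least $c_0w$.

Thresholding an estimator at the midpoint of this gap gives a test between the two priors. Its two error probabilities sum to at least $2/3$. Under one of the priors, the estimation error is therefore at least $c_0w/2$ with probability at least $1/3$. ∎

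## 4 Minimax Lower Bound for the Fiedler Vector

The sublinear sample size of Theorem 1 does not extend to eigenvectors. Let $v_2$ be a unit eigenvector for $\lambda_2$.

**Theorem 3.** *There are universal constants $c,p_0>0$ such that, for $p\ge p_0$, $n\ge1$ and $M\ge np^7$,*

$$\inf_{\hat v}\ \sup_{\substack{\Omega\in\mathcal F(4,M)\\ \lambda_3\ge3\lambda_2/2}}\mathbb P\Big\{\min_\pm\|\hat v\pm v_2\|\ge c\min\big(1,\sqrt{p/n}\big)\Big\}\ge\frac13.$$

By (1) and the Davis–Kahan theorem, the leading eigenvector of the sample covariance matrix attains this rate without using sparsity.

*Proof.* Take $N=2\lfloor p/16\rfloor$ leaves of mass one, two hubs $\pm$ of mass $2N$, and a ground of mass $m_g=p-5N\in[3N,5N]$. Include the star edges. For $\sigma\in\{\pm1\}^N$ with $\sum_i\sigma_i=0$ and $0<\delta\le1/2$, join leaf $i$ to hub $\pm$ with weight $(1\pm\delta\sigma_i)/2$.

Vectors equal to $\pm a$ on the hubs, $b\sigma$ on the leaves and zero at the ground form an invariant subspace. The network operator acts on $(a,b)$ by

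$$\begin{pmatrix}5/4&-\delta/4\\-\delta&2\end{pmatrix}.$$

One eigenvalue lies in $[1,5/4]$, with $b/a\in[\delta,4\delta/3]$, and the other is at least $2$. The remaining nonzero eigenvalues are:

- $2$, for leaf vectors orthogonal to $\mathbf 1$ and $\sigma$;
- $9/4$, for the vector equal to $1$ on the hubs, $-4$ on the leaves and zero at the ground;
- $p/m_g\ge2$, for the centered vector that is constant off the ground.

Lemma 4 applies with $D=2$ and gives $\lambda_3\ge3\lambda_2/2$.

Random selection and Hoeffding's inequality give $e^{c'N}$ balanced sign vectors with pairwise inner products at most $N/2$ in absolute value. The corresponding unit eigenvectors are at distance at least $\delta/\sqrt5$, up to sign. By Lemma 4 and the Davis–Kahan theorem, $v_2$ is within $O((np^3)^{-1/2})$ of its network counterpart.

Integrating out the leaves adds weight $N/4$ to each hub's ground edge and weight $N(1-\delta^2)/8$ between the hubs. The hub law is thus independent of $\sigma$, and $\mathbb E(x_+-x_-)^2\le1/N$. Given the hubs, leaf $i$ has variance $1/2$ and mean

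$$\tfrac14(x_++x_-)+\tfrac14\delta\sigma_i(x_+-x_-).$$

The Kullback–Leibler divergence between any two of these models, for $n$ samples, is therefore at most $n\delta^2/4$.

Take $\delta^2=c''\min(1,p/n)$ with $c''$ small. Fano's inequality (Tsybakov, 2009) shows that every rule for identifying $\sigma$ has average error probability at least $1/2$. Lemma 4 changes this probability by $O(1/p)$ and the eigenvectors by $o(\delta)$, which proves the theorem. ∎

## 5 Conclusions

For $4\le d\le p^{1/5}$ and unrestricted weights, estimating all nonzero Laplacian eigenvalues to a small fixed relative error takes $(pd)^{2/3}p^{o(1)}$ observations. Order $d^2\log p$ observations suffice when the condition number is bounded, while the Fiedler vector can require order $p$ when it is not. We have not removed the factor $p^{o(1)}$ or given a polynomial-time estimator. The optimal rates for $d>p^{1/5}$ and for intermediate values of $M$ are also left open.

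## Appendix: Proofs of the Technical Lemmas

### A.1 Proof of Lemma 1

Let $I_a$ be the closed neighborhood of $\operatorname{supp}f_a$ in the union of the true and pilot graphs, so $|I_a|\le2d\sigma$. Both $v=\Delta f_a$ and $\Omega_0f_a$ are supported on $I_a$ and orthogonal to $\mathbf 1$. Since $v^\top\Sigma\Omega f_a=v^\top f_a=v^\top\Sigma_0\Omega_0f_a$, (4) on this subspace gives

$$0.7\,v^\top\Sigma_0v\le v^\top\Sigma v=v^\top(\Sigma_0-\Sigma)\Omega_0f_a\le3\delta_{2d\sigma}\sqrt{v^\top\Sigma_0v\ \mathcal E(f_a)}.$$

Hence $|f_a^\top\Delta g'|\le5\delta_{2d\sigma}\sqrt{\mathcal E(f_a)\mathcal E(g')}$ for every vector $g'$.

Write $a\sim b$ if $\operatorname{supp}g_b$ meets $I_a$, and put $g^{(a)}=\sum_{b\sim a}g_b$. Then $f^\top\Delta g=\sum_af_a^\top\Delta g^{(a)}$. Each edge meets at most $2\omega$ supports, so $\mathcal E(g^{(a)})\le2\omega\sum_{b\sim a}\mathcal E(g_b)$. Each $b$ is related to at most $2d\sigma'\omega$ indices $a$. Thus

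$$\sum_a\mathcal E(g^{(a)})\le4d\sigma'\omega^2\sum_b\mathcal E(g_b),$$

and the Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Note that $u_k^T$ decreases as $T$ grows.

*(a) For $Z\subseteq[p]$ and $r>0$, there is $Z'\subseteq Z$ with $|Z'|\le\Lambda|Z|/r$ such that $\sum_{k\in Z}u_k^T(i)\le r$ for all $i$ and all $T\supseteq Z'$.*

Put $\pi=\Lambda/(2r)$. If $\pi\ge1$, take $Z'=Z$. Otherwise, include each node of $Z$ independently with probability $\pi$. Let $X_i$ count the distinct nodes of $Z$ that the walk from $i$ visits before $Z'$. Conditioning on the walk gives $\mathbb P(X_i\ge t)\le e^{-\pi t}$, so $\mathbb Ee^{\pi X_i/2}\le2$. By Jensen's and Markov's inequalities,

$$\mathbb P\{\mathbb E[X_i\mid Z']>r\}\le2e^{-\Lambda/4}=1/(4p).$$

Also $\mathbb P\{|Z'|>2\pi|Z|\}\le1/2$. A union bound proves (a).

*(b) For $1\le b\le p$, there is a set $T(b)\ni1$ with $|T(b)|\le\Lambda^2p/b$ and $\sum_iu_k^{T(b)}(i)\le b$ for all $k$.*

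Start with $T^{(0)}=\{1\}$. Let $H_t=\{k:\sum_iu_k^{T^{(t)}}(i)>b\}$ and $r_t=p/2^t$. We maintain the inequality

$$\max_i\sum_{k\in H_t}u_k^{T^{(t)}}(i)\le r_t,$$

which holds for $t=0$. Summing over $i$ gives $|H_t|\le pr_t/b$. Apply (a) to $H_t$ and $r_{t+1}$, and add the resulting set to $T^{(t)}$. This adds at most $2\Lambda p/b$ nodes and preserves the inequality, because $H_{t+1}\subseteq H_t$.

After $\lfloor\log_2p\rfloor+1$ steps we have $r_t<1$. Then $H_t$ is empty, since $u_k^T(k)=1$ for $k\notin T$. The total size is at most $1+2\Lambda(\log_2p+1)p/b\le\Lambda^2p/b$, which proves (b).

Finally, note that $B^{2J}\le p$. Let $T_j$ be the union of $T(B^j),\dots,T(B^{2J})$ and the set that (a) gives for $Z=T_{j-1}$ and $r=\rho$. These sets are nested and satisfy both bounds on hitting probabilities. The size bound follows by induction from $|T_j|\le|T_{j-1}|/(2B)+2\Lambda^2p/B^j$. ∎

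### A.3 Proof of Lemma 3

In this proof, $w_e$ denotes a pilot weight and $\nabla_ef=f_i-f_{i'}$ for an arbitrarily oriented edge $e=(i,i')$. Fix $l\ge1$ and $f\in U_l$. Write $u_k=u_k^{T_l}$ for $k\in T_{l-1}\setminus T_l$.

*A Hardy inequality.* Define

$$q_k(i)=\sum_{i'}w_{ii'}(u_k(i)-u_k(i'))^2=2u_k(i)(\Omega_0u_k)(i)-(\Omega_0u_k^2)(i).$$

The function $u_k$ is harmonic off $T_l\cup\{k\}$ and equals one at $k$. Hence $q_k=\Omega_0(2u_k-u_k^2)$ off $T_l$.

Let $\Gamma$ be the inverse of the principal submatrix of $\Omega_0$ on $[p]\setminus T_l$. Its entries are nonnegative, and $\Gamma q_k=2u_k-u_k^2\le2u_k$. The nonnegative matrix $\Gamma\operatorname{diag}(\sum_kq_k)$ therefore has row sums, and hence spectral radius, at most $2\rho$. Thus

$$\sum_i\sum_kq_k(i)f_i^2\le2\rho\,\mathcal E(f).\tag{13}$$

*One level.* Put $\phi_k=\max(2u_k-1,0)$ and

$$\theta_k=\max_{k'\le k}\phi_{k'}-\max_{k'<k}\phi_{k'},\qquad \chi=\sum_k\theta_k=\max_k\phi_k,$$

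where an empty maximum is zero. Each $\theta_k$ is nonnegative and supported on $\{u_k>1/2\}$. By Lemma 2, the family $(f\theta_k)_k$ is $(2B^l,2\rho)$-local. Also $0\le\chi\le1$, and $\chi=1$ on $T_{l-1}\setminus T_l$. The remainder $f(1-\chi)$ therefore lies in $U_{l-1}$.

Let $\gamma_e=\max_k|\nabla_e\phi_k|$. Then $|\nabla_e\chi|\le\gamma_e$ and $|\nabla_e\theta_k|\le2\gamma_e$, and at most $4\rho$ of the $\nabla_e\theta_k$ are nonzero. Since $\gamma_e^2\le4\sum_k(\nabla_eu_k)^2$, (13) gives

$$\sum_{e=(i,i')}w_ef_i^2\gamma_e^2\le8\rho\,\mathcal E(f).$$

The product rule $\nabla_e(f\theta)=f_i\nabla_e\theta+\theta(i')\nabla_ef$ now yields

$$\mathcal E(f(1-\chi))\le18\rho\,\mathcal E(f),\qquad\sum_k\mathcal E(f\theta_k)\le258\rho^2\,\mathcal E(f).$$

*Iteration.* Apply this construction to the successive remainders for $l=j,j-1,\dots,1$. The last remainder lies in $U_0=\{0\}$. The pieces at level $l$ have total energy at most $258\rho^2(36\Lambda B)^{j-l}\mathcal E(f)$. Finally, $(36\Lambda)^{2J}\lessapprox1$, because

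$$J\log(36\Lambda)\lesssim\frac{\log p\,\log\log p}{\log B}=\log B.\qquad∎$$

### A.4 Proof of Lemma 4

Replace node $v$ by a path of $m_v$ nodes with edge weights $W=np^6$. Distribute the network edges at $v$ over this path so that all degrees are at most $D+1$. This is possible because $(D+1)m_v-2(m_v-1)=(D-1)m_v+2$. The network edges form a Laplacian $\Omega'$ with $\|\Omega'\|\le\operatorname{tr}\Omega'\le4p$. Hence $\|\Omega\|\le4W+4p\le np^7$.

Let $y_v$ be the value at the first node of path $v$, minus the value at the first node of the ground path. Let $z$ be $\sqrt W$ times the increments along the paths. Then $x=P(Ey+W^{-1/2}Hz)$, where $E$ repeats coordinates and $H$ has entries in $\{0,1\}$, so $\|H\|\le p$. We have

$$x^\top\Omega x=\|z\|^2+\|\Omega'^{1/2}(Ey+W^{-1/2}Hz)\|^2.$$

Put $\xi=(np^3)^{-1/2}$. Then $\|W^{-1/2}\Omega'^{1/2}Hz\|\le2\xi\|z\|$. The displayed form is thus within a factor $(1\pm2\xi)^2$ of $\|z\|^2+y^\top E^\top\Omega'Ey$, whose second term is the network form.

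The Kullback–Leibler divergence between the two laws of $n$ samples of $(y,z)$ is $O(np\xi^2)=O(p^{-2})$. Pinsker's inequality proves the second assertion.

Similarly, $\Omega^+$ is within a factor $1\pm O(\xi)$ of $\bar\Sigma+W^{-1}PHH^\top P$ in the semidefinite order. Here $\bar\Sigma$ is the covariance matrix of $PEy$ under the network law. Since $E$ is an isometry for $\|\cdot\|_m$, the matrix $\bar\Sigma$ has the stated eigenpairs. As $\|\bar\Sigma\|\le2$, the first assertion follows, and so does $\lambda_2(\Omega)\ge1/3$. ∎

### A.5 Proof of Lemma 5

Let $\sum_vm_vf_v=0$. The star energy equals $\|f\|_m^2+pf_g^2$, and the ground corrections multiply it by $1+o(w)$. In particular, $\bar\lambda_2\ge1/2$. The edges between hubs contribute an energy between zero and $(w^2N/k^2)\cdot2k\sum_\alpha f_\alpha^2\le2w^2\|f\|_m^2$.

*Alternative.* For $\tau=\pm1$, the hubs $(a,\tau\sigma_a)$ and the active leaves with sign $\tau$ form one side. Choose a nonzero centered $f$ that is constant on each side and zero elsewhere. Its weak energy vanishes, so $\bar\lambda_2\le1+o(w)+2w^2$.

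*Null.* Write the weak energy as $w\mathcal W$, and let $\bar f$ be the average of $f$ over the hubs. For an active leaf $i$, summing over its hubs,

$$D^{-1}\sum_\alpha(f_i-f_\alpha)^2\ge D^{-2}\sum_{\alpha<\beta}(f_\alpha-f_\beta)^2.$$

Regularity gives $N_{\alpha\beta}\gtrsim\nu$ whenever the two hubs have different indices $a$. The unweighted graph of these pairs has algebraic connectivity $2k-2$. Hence $h\sum_\alpha(f_\alpha-\bar f)^2\lesssim\mathcal W$. Since $N_\alpha/D\lesssim h$,

$$\sum_{i\text{ active}}(f_i-\bar f)^2\le2\mathcal W+\frac2D\sum_\alpha N_\alpha(f_\alpha-\bar f)^2\lesssim\mathcal W.$$

The remaining nodes satisfy $m_gf_g^2+\sum_{i\text{ idle}}f_i^2\le2(\mathcal W+pf_g^2)$.

Let $A$ be the set of hubs and active leaves, whose mass $m(A)$ is at least $p/3$. We have shown that $\|f-\bar f\mathbf 1_A\|_m^2\lesssim\mathcal W+pf_g^2$. Since $f$ is centered, $|\bar f|\,m(A)\le\sqrt p\,\|f-\bar f\mathbf 1_A\|_m$. It follows that $4c_0\|f\|_m^2\le\mathcal W+pf_g^2$ for a universal $c_0\in(0,1)$ that does not depend on $c_1$.

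Thus $\bar\lambda_2\ge(1-o(w))(1+4c_0w)$ under the null. Taking $c_1\le c_0/4$ and $p$ large gives both claims. ∎

### A.6 Proof of Lemma 6

We use the second moment method for mixtures (Ingster and Suslina, 2003). Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Let $(S,t)$, with indicator vector $\zeta$, be the choice of an active leaf under the null. The null density of one leaf is

$$f_0=\tfrac12\varphi+\tfrac12\mathbb E\varphi(\cdot-V\zeta)\ge\tfrac12\varphi.$$

Write $t_I=\prod_{a\in I}t_a$. Given $\sigma$ and $S$, the likelihood ratio of the signs is $\sum_{I\subseteq S,\ |I|\text{ even}}\sigma_It_I$. The alternative density $f_\sigma$ therefore satisfies

$$f_\sigma-f_0=\sum_{|I|=2,4,\dots}\sigma_I\psi_I,\qquad\psi_I=\tfrac12\mathbb E\big[\mathbf 1\{I\subseteq S\}\,t_I\,\varphi(\cdot-V\zeta)\big].$$

Let $\langle f,g\rangle_*=\int fg/f_0$. Put $\kappa=(e^{1/100}-1)/2<1/100$ and $\gamma=\kappa D^2/k^2$. By (12), $k\gamma\le\kappa$. We claim that for all real coefficients $a_I$,

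$$\Big\|\sum_Ia_I\psi_I\Big\|_*^2\le\sum_I\gamma^{|I|}a_I^2.\tag{14}$$

To prove this, let $A=\sum_{I\subseteq S}a_It_I$, and let primes denote an independent copy. Since $f_0\ge\varphi/2$ and $\|V\|\le1/10$, the left side of (14) is at most

$$\tfrac12\mathbb E\big[AA'e^{\langle V\zeta,V\zeta'\rangle}\big]=\tfrac12\sum_{r\ge0}\frac{\|V^{\otimes r}\mathbb E[A\zeta^{\otimes r}]\|^2}{r!}\le\tfrac12\mathbb E\big[AA'e^{\langle\zeta,\zeta'\rangle/100}\big].$$

The last exponential equals $\prod_{a\in S\cap S'}(1+\kappa+\kappa t_at'_a)$. Averaging over the signs removes all terms $a_Ia_{I'}$ with $I\ne I'$. The coefficient of $a_I^2$ is

$$\tfrac12\sum_{H\supseteq I}\kappa^{|H|}\,\mathbb P(H\subseteq S\cap S')\le\tfrac12\gamma^{|I|}(1+\gamma)^k\le\gamma^{|I|}.$$

This proves (14). In particular, $\|f_\sigma-f_0\|_*^2\le\cosh(k\gamma)-1\le(k\gamma)^2$.

The chi-square divergence between the two mixtures satisfies

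$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\big(1+\langle f_\sigma-f_0,f_{\sigma'}-f_0\rangle_*\big)^N\le\mathbb Ee^{Y},\qquad Y=N\langle f_\sigma-f_0,f_{\sigma'}-f_0\rangle_*.$$

Fix $\sigma'$ and write $Y=\sum_{j\ge1}Y_j$, where $Y_j$ is multilinear and homogeneous of degree $2j$ in $\sigma$. By (14), duality and $k^3\ge ND^4$,

$$\|Y_j\|_{L^2}\le N\gamma^j\cdot k\gamma\le\kappa^2\gamma^{j-1}.$$

For $r\ge2$, Bonami's inequality gives $\|Y_j\|_{L^r}\le(r-1)^j\|Y_j\|_{L^2}$ (O'Donnell, 2014, Theorem 9.21). The Cauchy–Schwarz inequality gives $\|Y_j\|_{L^\infty}\le k^j\|Y_j\|_{L^2}$. Since $\min(r,k)^j\le rk^{j-1}$,

$$\|Y\|_{L^r}\le r\kappa^2\sum_{j\ge1}(k\gamma)^{j-1}\le2r\kappa^2.$$

As $\mathbb E_\sigma Y=0$, expanding the exponential gives $\chi^2\le\sum_{r\ge2}(2e\kappa^2)^r<10^{-4}$. The total variation distance is at most $\sqrt{\chi^2}/2<1/100$. ∎
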